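# Slow Reinforcement Learning in Linked Prisoner's Dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two memoryless Q-learners with vanishing logit experimentation defect in a prisoner's dilemma if one of them learns slowly enough. I ask how much interference from other markets this guarantee can withstand. Every market plays the same dilemma, and each firm receives a bounded spillover that does not depend on its own action. If the bound is below the sucker's loss, one slow firm makes its market defect, at a learning rate independent of the rest of the economy. This threshold is sharp whenever the gain from mutual cooperation exceeds twice the sucker's loss. For every small learning rate $\alpha$ there is then an economy of identical learners, with spillovers at most $1+\alpha$ times the sucker's loss, in which all but $O(\alpha^{-7})$ of arbitrarily many markets cooperate in the long run. Both results concern undiscounted Q-values on a sufficiently fine grid.

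## 1. Introduction

Q-learning algorithms can collude without being designed to (Waltman and Kaymak, 2008; Calvano et al., 2020), so it is useful to know which restrictions on them rule this out. Dolgopolov (2024) identifies a simple one. In a prisoner's dilemma between memoryless learners with vanishing logit experimentation, either player can ensure long-run defection by adopting a small learning rate (Corollary 4; I use the numbering of the November 2021 version). Cooperation starts only after a run of joint experiments, and slow learning makes that run long.

That result concerns an isolated market. In this paper a firm's profit also includes a spillover from the rest of the economy. The spillover does not depend on the firm's own action, so incentives are unchanged. If it could grow like the inverse of the learning rate, it would simply undo the slowness. The question is whether spillovers of a fixed size can defeat arbitrarily slow learning.

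The critical size is the *sucker's loss*: what a firm loses by cooperating against a defector. For any spillover bound below it, the guarantee survives in every prisoner's dilemma, uniformly in the number of markets and the links between them (Proposition 1). For any bound above it, no learning rate is slow enough for all economies, provided the gain from mutual cooperation is more than twice the sucker's loss (Proposition 2). This proviso is the condition under which Dolgopolov's symmetric learners cooperate at learning rate one. The counterexample has no payoff shocks and no fast learners, and each of its markets would defect in isolation.

The mechanism is a relay. While a cartel operates somewhere, defecting firms elsewhere earn more from both actions and learn this. When the last cartel ends, their estimates for defection decay, while their estimates for cooperation stay out of date. The two estimates cross on the same date at both firms of a market, and a new cartel forms. Stopping the relay requires mistakes in many markets, whereas starting it requires mistakes in only one.

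The main obstacle is that slow learners pass through indifference in small steps. A few ill-timed lapses by the last cartel can bring many identical markets almost exactly to indifference, where mistakes are nearly free. I therefore use many slightly different spillover sizes, and show that each needs its own unlikely accident to be neutralized.

The closest results after Dolgopolov's are for two players with uniform experimentation. Xu and Zhao (2026) prove that memoryless learners reach the Nash outcome in Bertrand-style games, and Liu, Xu and Zhao (2026) obtain cooperation with one period of memory. The idea that synchronized learners collude is due to earlier work, including Hansen, Misra and Pai (2021) and Banchio and Mantegazza (2022). Here the synchronization is produced by other markets and persists as experimentation vanishes. Unlike in Bernheim and Whinston (1990), no firm operates in two markets.

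The solution concept is stochastic stability (Young, 1993). Instead of spanning trees I compare entry and exit times, in the spirit of Ellison (2000). Lemma 3 adapts Dolgopolov's "getting closer" lemma. It uses the known fact that greedy play cannot raise the smaller of a player's two values (compare Sarin and Vahid, 1999, and Lemma 2 of Liu, Xu and Zhao, 2026). The proofs are self-contained.

Section 2 sets out the model, Section 3 proves the guarantee for small spillovers, and Section 4 constructs the counterexample. Section 5 discusses what remains open.

## 2. Preliminaries

A firm either cooperates ($C$) or defects ($N$), with payoffs $\pi_{NC}>\pi_{CC}>\pi_{NN}>\pi_{CN}$. I normalize
$$\pi_{CN}=-1,\qquad \pi_{NN}=0,\qquad \pi_{CC}=R,\qquad \pi_{NC}=T,$$
so that the sucker's loss is 1.

**Definition 1.** An *economy with spillover bound* $\Lambda\le2$ is a finite set of markets with two firms each. Firm $i$, with rival $j$, earns $\pi_{a_ia_j}+s_i(a_{-i})$. The spillover $s_i$ is a function of all other firms' actions, with values in $[0,\Lambda]$.

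Defection is strictly dominant in every economy. All payoffs are taken to be rational, and they lie in an interval of length $W=T+3$.

### 2.1. Learning dynamics

Firm $i$ holds a Q-value $x_i$ for $C$ and a Q-value $y_i$ for $N$. Each lies between the least and greatest payoff its action can yield, on a grid $\varepsilon\mathbb Z$ that contains all payoffs. In particular $x_i\ge-1$ and $y_i\ge0$.

After earning $\pi$, the firm replaces the value $Q$ of the action it took by $(1-\alpha_i)Q+\alpha_i\pi$, rounded to the grid in the direction of $\pi$. Here $\alpha_i\in(0,1]$ is its learning rate. This rule belongs to the class studied by Dolgopolov. Throughout, $\varepsilon$ is sufficiently small given the economy and the learning rates.

An update never passes $\pi$. Unless $Q=\pi$, it moves $Q$ by at least $\max\{\varepsilon,\alpha_i|\pi-Q|\}$ and at most $2\alpha_iW$. Rounding errors accumulate to at most $\varepsilon/\alpha_i$.

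Firms draw their actions independently by the logit rule with temperature $\beta$: the odds of $C$ against $N$ are $e^{(x_i-y_i)/\beta}$. A firm's *gap* is $|x_i-y_i|$. The *cost* of an action is the gap if that action has the lower value, and zero otherwise. An action of cost $c$ has probability between $\frac12e^{-c/\beta}$ and $e^{-c/\beta}$.

A long run of universal cooperation followed by a long run of universal defection leads to the same state from anywhere. The stationary distribution is therefore unique.

**Definition 2.** A market *cooperates in the long run* if its stationary probability of playing $(C,C)$ tends to 1 as $\beta\to0$. It *defects in the long run* if the same holds for $(N,N)$.

Thus both firms strictly prefer the stated action in every stochastically stable state.

### 2.2. Conventions

In the proofs, "bounded", "constant", $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to0$. Constants may depend on the economy, the learning rates and the grid, but not on $\beta$, the date or the initial state. Time horizons are rounded to integers.

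I use two elementary principles.

- *Race.* Suppose that, up to a stopping time, each period is good, bad or neither. Suppose a bad period is always at most $\rho$ times as likely as a good one, given the past, and at most $B$ good periods can precede the first bad one. Then no bad period occurs with probability at least $(1+\rho)^{-B}$.
- *Restart.* If an attempt from any state has expected length at most $A$ and succeeds with probability at least $p$, the expected time to success is at most $A/p$.

## 3. General results

Fix a market with firms 1 and 2. The first lemma says that a slow firm's low estimate of cooperation is hard to raise, whatever its rival believes.

**Lemma 1.** *Let $b\ge-1$ and $\zeta>0$. Suppose a lone cooperator always earns at most $b$, and $y_1,y_2\ge b+4\zeta$ at all times. If $x_1\le b+\zeta$ initially, the probability that $x_1$ exceeds $b+3\zeta$ within $t$ periods is $O\big(te^{-\zeta^2/(\alpha_1W\beta)}\big)$.*

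*Proof.* While $x_1\le b+3\zeta$, firm 1's next play of $C$ is joint with firm 2's with conditional probability $O(e^{-\zeta/\beta})$. To see this, run a race until that play, with $(C,C)$ bad. Call $(N,C)$ good while $x_2>b+\zeta$, and $(C,N)$ good afterwards. Good periods are bounded in number, and $\rho=e^{-\zeta/\beta}$.

Choose $m$ with $W(1-\alpha_1)^m+\varepsilon/\alpha_1\le\zeta$. If $k$ of firm 1's last $m$ plays of $C$ were joint, unrolling the update rule gives $x_1\le b+2\zeta+\alpha_1Wk$. Exceeding $b+3\zeta$ therefore requires $k\ge\zeta/(\alpha_1W)$. A union bound over $t$ windows and $2^m$ patterns finishes the proof. ∎

The second lemma shows that a low estimate is reached in a time whose exponent does not depend on the learning rates. About $1/\alpha_1$ mistakes may be needed, but each has a cost of order $\alpha_1$.

**Lemma 2.** *Let $\Lambda<1$, $\zeta=\min\{(1-\Lambda)/4,(T-R)/2\}$ and $\alpha_1\le\alpha_2$. There is a $K$, depending only on $R,T,\Lambda$, such that from any state the expected time until $x_1\le-3\zeta$ is $O(e^{K/\beta})$.*

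*Proof.* Write $\alpha=\alpha_1$, $d=x_1-y_1$ and $B=\lceil W/(\alpha\zeta)\rceil$. Stop as soon as $x_1\le-3\zeta$.

In each period reveal the other firms' actions first. Call the period *low* if $C$ would pay firm 1 at most $x_1-\zeta$, and *high* otherwise. In a high period $N$ would pay more than $x_1+\zeta$, because it pays at least $2\zeta$ more than $C$. A lone cooperator earns at most $-4\zeta$, so every period in which firm 2 plays $N$ is low.

*Step 1: reaching $d\le0$.* Divide time into blocks. A block continues while firm 1 plays $C$ in low periods. It ends with the first period of any other kind, or when $d\le0$, so it has at most $B+1$ periods. Call it good if it ends with $d\le0$ or with $N$ in a high period. Otherwise call it bad if it ends with $N$ in a low period.

Suppose $N$ has probability $p$ at some point in a block. Playing $C$ in low periods only increases that probability. The block is therefore good with conditional probability at least $2^{-B}p$: firm 1 plays $C$ until the first high period and then plays $N$. Summing over positions, a bad block is at most $(B+1)2^B$ times as likely as a good one.

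A good block that leaves $d>0$ raises $y_1$ by at least $\alpha\zeta$. Blocks that are neither good nor bad leave $y_1$ unchanged. The race thus reaches $d\le0$ with probability bounded below, and its expected length is $O(e^{W/\beta})$.

*Step 2: lowering $x_1$.* When $d\le0$, call $(C,C)$ bad. When $d>0$, call a period bad if firm 1 plays $N$ in a low period or $C$ in a high one. Call a period good if it is not bad and some firm with $x_i>-3\zeta$ plays $C$.

Until a bad period occurs, $d\le2\alpha W$, since $d$ falls whenever it is positive. Firm 1 plays $C$ only in low periods, hence at most $B$ times. The quantity $(x_2+4\zeta)^+$ rises only at those times, by at most $2\alpha_2W$ each. It falls by at least $\alpha_2\zeta$ whenever firm 2 cooperates alone with $x_2>-3\zeta$. So there are at most $(2+2W/\zeta)B$ good periods.

Let $d\le0$. If $x_2>-3\zeta$, then $(N,C)$ is good and at least as likely as $(C,C)$. Otherwise firm 2 prefers $N$, and the same holds for $(C,N)$.

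Let $d>0$. Whatever the others do, firm 1 avoids a bad period with probability at least $\frac12e^{-2\alpha W/\beta}$. The period is then good if $x_2>-3\zeta$ or firm 2 plays $N$. Hence it is good with probability at least $\frac14e^{-2\alpha W/\beta}$.

The race with $\rho=4e^{2\alpha W/\beta}$ succeeds with probability at least a constant times $e^{-K'/\beta}$, where
$$K'=2W(2+2W/\zeta)(W/\zeta+1).$$
Its expected length is $O(e^{2W/\beta})$. Restarting gives the claim with $K=K'+2W$. ∎

**Proposition 1.** *For every prisoner's dilemma and every $\Lambda<1$ there is an $\alpha_0>0$, depending only on $R,T,\Lambda$, with the following property. In any economy with spillover bound $\Lambda$, on any sufficiently fine grid, every market containing a firm with learning rate at most $\alpha_0$ defects in the long run.*

*Proof.* Put $\alpha_0=\zeta^2/(W(K+2))$ and let firm 1 be the slower firm. Run the stationary process for $e^{(K+1)/\beta}$ periods. By Lemma 2, $x_1\le-3\zeta$ at some date with probability $1-o(1)$. By Lemma 1 with $b=-4\zeta$, we still have $x_1\le-\zeta$ at the end with probability $1-o(1)$. So the stationary probability that firm 1 cooperates vanishes.

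The quantity $(x_2+4\zeta)^+$ has zero mean increment and rises only at $(C,C)$. It falls by a fixed amount or more when firm 2 cooperates alone with $x_2>-3\zeta$, so that event also has vanishing probability. When $x_2\le-3\zeta$, firm 2 strictly prefers $N$. ∎

## 4. A cooperative economy

Let $R>2$. All firms have the same learning rate $\alpha$, where
$$\kappa=\min\Big\{\frac{R-2}6,\;T-R,\;\frac15\Big\},\qquad \alpha\le\min\Big\{\kappa,\;\frac1{16W(R+2)}\Big\}.\tag{1}$$

Markets are either *hubs* or *followers*. The *signal* $\ell$ equals 1 if some hub plays $(C,C)$, in which case the period is a *boom period*. Otherwise $\ell=0$ and it is a *slump period*.

Each market has a parameter $\lambda=1+\eta$. A follower firm receives the spillover $\lambda\ell$. A hub firm receives $\lambda\ell$ if its rival plays $N$, and nothing otherwise. Neither spillover depends on the firm's own action. Total payoffs, with the firm's own action first, are:

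| | $(C,C)$ | $(N,C)$ | $(C,N)$ | $(N,N)$ |
|---|---|---|---|---|
| Hub | $R$ | $T$ | $\lambda\ell-1$ | $\lambda\ell$ |
| Follower | $R+\lambda\ell$ | $T+\lambda\ell$ | $\lambda\ell-1$ | $\lambda\ell$ |

Let $h$ be the least integer with $h\ge24W^2/(\alpha\kappa)+2$ and $q:=(1-\alpha)^h\le\alpha/8$. Choose a rational $\theta\in[\alpha q/8,\alpha q/4]$, and put
$$D_0=2\lceil1/\alpha\rceil,\quad D=D_0+2R+1,\quad J=\Big\lceil\frac{4(D+1)}\alpha\Big\rceil+1,\quad \sigma=\frac\theta{4J},\quad n=\Big\lceil\frac{8(D+1)}\sigma\Big\rceil.$$

There are $n$ hubs of each type $j=1,\dots,J$, with
$$\theta_j=\theta-2\sigma j,\qquad \lambda_j=\frac1{1-\theta_j},\qquad \eta_j=\lambda_j\theta_j.$$
Then $\theta_j\ge\theta/2$, $4\sigma\le\alpha\theta_j$ and $\eta_j\le\alpha q/2$. The followers are arbitrary in number and have a rational $\eta\in(\alpha/2,\alpha)$. Every market thus has $0<\eta<\alpha$.

As $\alpha\to0$, $q$ is of order $\alpha$, $J$ of order $\alpha^{-2}$ and $n$ of order $\alpha^{-5}$. The number of hubs is of order $\alpha^{-7}$ and does not depend on the grid.

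Set $\tau_0=e^{(2+3\kappa)/\beta}$ and $\tau=e^{(2+4\kappa)/\beta}$. A *long boom* is $\tau$ consecutive boom periods. A *deep slump* is $h$ consecutive slump periods. A *cartel* is a maximal run of $(C,C)$ in one market.

### 4.1. A single market

A market's *boom chain* is the process it follows if $\ell$ is held at 1. Its four payoffs are $R',T',\eta,\lambda$, where $(R',T')=(R,T)$ for a hub and $(R+\lambda,T+\lambda)$ for a follower.

Say that a firm *retires* when it plays $N$ in a boom period with $x_i\le\eta$. Immediately afterwards $y_i\ge\alpha>\eta$.

**Lemma 3.** *Consider any market in its boom chain, or a hub facing an outside signal that is independent of its current actions given the past. Stop when one of its firms retires or a deep slump is completed. From any state, the expected number of its cartels before stopping is $O(1)$.*

*Proof.* Assign each firm a *habit*: an action of maximal value, which switches only when the other value becomes strictly larger. Playing the other action is an *experiment*, and has probability at most $1/2$.

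Call $\min\{x_i,y_i\}$ the firm's *floor*. Only the firm's own experiment can raise it, and a switch without such an experiment lowers it.

Divide time into phases, each ending at a switch or an experiment. For each kind of phase I specify a *regular* course whose probability is bounded below.

(a) *Some firm has habit $N$ and $x_i\le\eta$.* Nobody experiments. Within $h$ periods there is a switch or the process stops. The remaining cases assume that (a) does not apply.

(b) *Habits $(N,N)$.* The phase does not end in a joint experiment. This has probability at least $1/2$. A lone experiment lowers the experimenter's floor, as $x_i>\eta$.

(c) *Habits $(N,C)$, up to relabeling.* Nobody experiments for the bounded time after which, barring a switch, $y_1=T'$ and $x_2\le\eta$. Firm 1's gap is then at least $T-R$, and firm 2's is at most $\eta<T-R$. So with probability at least $1/4$ the phase ends in one of two regular ways. Either firm 2 retires, or $(N,C)$ is played in the first period with the outside signal off. The latter makes $x_2$ negative and forces a switch.

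(d) *Habits $(C,C)$.* Nobody experiments until $x_1=x_2=R'$. The first experiment is then made alone, by a firm whose $y_i$ is at least its rival's. This last event has probability at least $1/3$.

Along a path of regular phases, the smaller of the two floors, $m$, never rises. Suppose firm 1 experiments as in (d), so that $y_2=m$. Until $m$ falls, firm 2 keeps habit $C$. Hence $y_1$ only rises, and every further experiment of kind (d) is firm 1's. Each raises $y_1$ by at least $\varepsilon$. There are therefore boundedly many such experiments for each value of $m$, and boundedly many in total.

Every other phase that ends before stopping lowers a floor and raises none. A regular path thus has boundedly many phases and cartels, and it is followed with probability bounded below. Restart after any irregular period. ∎

A market is *armed* if $x_1=x_2=\eta$ and $y_1=y_2=\lambda$. Its firms then prefer $N$, but value $C$ above what mutual defection pays in a slump. A market is *unsettled* in a period if it is not armed at the start and does not play $(C,C)$.

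**Lemma 4.** *In the boom chain:*

*(i) If $x_2\le\eta<y_2$, then with probability $1-o(1)$ the market is armed before it plays $(C,C)$.*

*(ii) From any state and for any $t\ge\tau_0$, it is unsettled in period $t$ with probability $O(e^{-\kappa/\beta})$.*

*(iii) From the armed state and for any $t\le e^{(R+1)/\beta}$, it is armed at date $t$ with probability $1-O(e^{-1/\beta})$.*

*Proof.* (i) Call $(C,C)$ bad. Until it occurs, the hypothesis persists. Define the good event by the first applicable case:

- if $x_1>\eta$, the profile $(C,N)$;
- if $y_2<\lambda$, firm 2 playing $N$;
- if $y_1<\lambda$, firm 1 playing $N$;
- if some $x_i<\eta$, that firm cooperating alone.

In each case $\rho=o(1)$. In the first two, firm 2 strictly prefers $N$. In the third, $C$ costs firm 2 at least 1, while $N$ costs firm 1 at most $\eta$. In the fourth, both gaps are at least 1.

The sum $\sum_i\big(|x_i-\eta|+(\lambda-y_i)^+\big)$ falls in good periods and can rise only in bad ones. Once it is zero, boundedly many plays of $(N,N)$ arm the market.

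(ii) Let $G=\lambda-\min\{x_1,x_2,\eta\}$. It never increases, and $1\le G\le2+\kappa$. A regular path from Lemma 3, followed by the race in (i), arms the market with probability bounded below.

This route consists of boundedly many waits. Outside phases of kind (d), each wait is bounded or is ended by an action of cost at most $G$. That bound on the cost holds either at once or after boundedly many plays of $(N,N)$ have set $y_i=\lambda$. Restarting gives
$$\mathbb E[\text{number of unsettled periods before being armed}]=O(e^{G/\beta}).\tag{2}$$

Let $Z$ consist of the armed state and the states with $x_i=R'$ and $x_i-y_i\ge2+2\kappa$ for both firms. Now count the phases of kind (d) as well. The same argument shows that $Z$ is reached in expected time $O(e^{(2+2\kappa)/\beta})$, hence by date $\tau_0$ except with probability $O(e^{-\kappa/\beta})$. A market in $Z$ is unsettled with probability $O(e^{-2/\beta})$.

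It remains to bound the probability that the market has left $Z$ and is unsettled at $t$. Sum over the date of its last exit. Each exit transition contributes at most its one-step probability times the expected number of unsettled periods before the market is next armed. There are three kinds:

| Exit | Probability | Expected unsettled periods |
|---|---|---|
| From a cooperative state of $Z$ | $O(e^{-(2+2\kappa)/\beta})$ | $O(e^{(2+\kappa)/\beta})$ |
| Joint experiment when armed | $O(e^{-2/\beta})$ | $O(e^{1/\beta})$ |
| Lone experiment when armed | $O(e^{-1/\beta})$ | $O(1)$ |

The first two rows follow from (2), with $G=1$ in the second. In the third, the market is rearmed in bounded time except with probability $O(e^{-1/\beta})$, and otherwise (2) applies with $G=1$. The total is $O(e^{-\kappa/\beta})$.

(iii) Use the same decomposition with the armed state in place of $Z$. The market is unsettled at $t$ with probability $O(e^{-1/\beta})$. By (1) and Lemma 1 with $b=\eta$ and $\zeta=1/4$, we have $x_1\le\eta+3/4$ at date $t$ except with probability $O(te^{-(R+2)/\beta})$. In such a state firm 1 prefers $N$, so a market that is not armed is unsettled with probability at least $1/2$. ∎

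### 4.2. The hubs

Followers do not affect hubs. Up to the first slump period, the hubs evolve as independent boom chains.

**Lemma 5.** *There is a constant $M$ such that, from any state and with probability at least $1/2$, a deep slump is completed within $e^{(R+\kappa)/\beta}$ periods and within the first $M$ slump periods.*

*Proof.* Modify the process so that a hub stops counting toward $\ell$ once one of its firms has retired. Stop at the first deep slump. By Lemma 3, the expected number of cartels that count is $O(1)$. Each has expected length at most $2e^{R/\beta}$, because $N$ costs a hub firm at most $R$. Every boom begins with such a cartel, and every slump has at most $h$ periods. By Markov's inequality, the modified process satisfies the conclusion with probability at least $3/4$ for a suitable $M$.

The two processes agree unless a retired hub plays $(C,C)$ in a slump period of the modified process. A retired hub has no influence on the modified signal. I may therefore condition on a signal that satisfies the conclusion.

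Say firm 2 retired, so that $x_2\le\eta$ and $y_2\ge\alpha$. By Lemma 4(i) and (iii), both inequalities hold at the end of the current boom with probability $1-o(1)$. Through the next slump and the first boom period after it, $y_2\ge\alpha q-\varepsilon/\alpha>\eta$. So with probability $1-o(1)$ firm 2 plays $N$ in all these periods, and the last of them restores $y_2\ge\alpha$. Repeating this at most $M$ times for each hub shows that the processes agree with conditional probability $1-o(1)$. ∎

I will use the following observation repeatedly.

**Persistence.** *A hub with $y_i\le\kappa$ and $x_i-y_i\ge g>0$ for both firms plays $(C,C)$ for the next $\tau$ periods, except with probability $O(e^{-\min\{g,\kappa\}/\beta})$. This event depends only on its own draws.*

Indeed, both $x_i$ reach $R$ in bounded time, during which $N$ costs at least $g$. Afterwards $N$ costs at least $R-\kappa$, and $\tau e^{-(R-\kappa)/\beta}\le e^{-\kappa/\beta}$.

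**Lemma 6.** *From any state, the probability that the next $h-1$ periods are slump periods and are immediately followed by a boom shorter than $\tau$ is $O(e^{-\alpha/(4\beta)})$.*

*Proof.* Except with the stated probability, no hub firm takes an action of cost at least $\alpha/4$ in the next $h$ periods. Assume this, and take a hub that plays $(C,C)$ in the last of them.

During the slump, a firm playing $C$ has $x_i>-\alpha/4$ and earns $-1$, so $x_i$ falls by at least $\alpha/2$. Each firm therefore plays $C$ at most $2W/\alpha$ times.

Suppose $x_1>\kappa/2$ at the end of the slump, and hence throughout it. At each $(N,N)$ we then have $y_1>\kappa/4$, so $y_1$ falls by at least $\alpha\kappa/4$. It rises only when firm 2 cooperates, by at most $4W^2$ in total. The length of the slump is then at most
$$\frac{4W}\alpha+\frac{4(W+4W^2)}{\alpha\kappa}\le\frac{24W^2}{\alpha\kappa}<h-1,$$
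a contradiction.

Thus, when the hub plays $(C,C)$, both firms have $x_i\le\kappa/2$ and $y_i\le x_i+\alpha/4\le\kappa$. That play raises each $x_i$ by at least $\alpha$. Persistence applies with $g=3\alpha/4$. ∎

Call a state *ready* if at least $3n/4$ hubs of each type are armed, and let $M'=\lceil\beta^{-2}\rceil$. The next lemma is the main step.

**Lemma 7.** *From a ready state, the probability that more than $M'$ slump periods occur before a long boom is completed is $O(e^{-D/\beta})$.*

*Proof.* Follow the process until a long boom is completed or slump period number $M'+1$ occurs. All events below refer to this horizon. Define
$$u_0=1,\qquad u_{t+1}=(1-\alpha)u_t+\alpha\ell_t.$$
Call a hub *intact* at date $t$ if it is in the state it would have reached by starting armed and always playing $(N,N)$. An intact hub of type $j$ has
$$x_i=\eta_j,\qquad \big|y_i-x_i-\lambda_j(u_t-\theta_j)\big|\le\varepsilon/\alpha\le\sigma/2.\tag{3}$$

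Let $t_j$ be the first date with $u_t\le\theta_j+\sigma$. Say that type $j$ is *overshot* if $u_{t_j}\le\theta_j-\sigma$. A *false recovery* is a boom shorter than $\tau$ that immediately follows a deep slump. I first show that four events have probability $O(e^{-D/\beta})$.

*Event 1: for some $j$, fewer than $n/2$ hubs of type $j$ are intact at $t_j$.*

Keep a list of type-$j$ hubs, initially the armed ones. Suppose all listed hubs are intact at a date $s<t_j$. Let $s'\ge s$ be the first period in which no unlisted hub plays $(C,C)$. If $s'\ge s+\tau$, the horizon has ended.

All periods from $s$ to $s'-1$ are boom periods, whatever the listed hubs do. Conditional on $s'$, the listed hubs therefore follow independent boom chains. By (3), each plays $(N,N)$ until it is armed, except with probability $O(e^{-\sigma/(2\beta)})$. By Lemma 4(iii), each is intact at $s'$ and plays $(N,N)$ there, except with a probability of the same order.

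Delete the hubs for which this fails. The rest are intact at $s'+1$, and the next round begins. Each round ends in a slump period or deletes a hub, so there are $O(M')$ rounds. Every slump period ends a round, so the listed hubs are intact at $t_j$. More than $n/4$ deletions have probability at most
$$2^n\big(O(M'e^{-\sigma/(2\beta)})\big)^{n/4}=O(e^{-D/\beta}),$$
since $n\sigma/8\ge D+1$.

*Event 2: some type $j$ is overshot with at least $n/2$ hubs intact, but no long boom starts at $t_j$.*

By (3), each of these hubs has $x_i-y_i\ge\sigma/2$ and $y_i\le\kappa$. They would all have to fail Persistence, independently. This has probability $O(e^{-n\sigma/(4\beta)})$.

*Event 3: there are $J-1$ false recoveries.*

Identify each false recovery by the slump period that precedes it by $h$ dates. There are at most $(M')^{J-1}$ choices for the ranks of these periods among the slump periods. Apply Lemma 6 just after each of them. The intervals involved are disjoint, so the strong Markov property gives the bound
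$$O\big((M')^{J-1}e^{-(J-1)\alpha/(4\beta)}\big)=O(e^{-D/\beta}).$$

*Event 4: there are more than $M'$ slump periods but too few deep slumps.*

Precisely, fix $h'$ with $(1-\alpha)^{h'}<\theta/2$, and split the first $M'$ slump periods into $\lfloor M'/M\rfloor$ consecutive groups of $M$. The event is that fewer than $Jh'$ groups contain a deep slump. By Lemma 5, each group contains one with conditional probability at least $1/2$. The probability is thus $O\big((M')^{Jh'}2^{-M'/M}\big)=O(e^{-D/\beta})$.

Now suppose that more than $M'$ slump periods occur and none of the four events does.

If $t_J$ is not reached, every run of slump periods has length at most $h'$ and meets at most $h'$ groups. As Event 4 fails, at least $J$ distinct runs contain a deep slump. This gives $J-1$ false recoveries, a contradiction.

If $t_J$ is reached, no type is overshot, since Events 1 and 2 fail. For $j<J$ this means $u_{t_j}>\theta_j-\sigma=\theta_{j+1}+\sigma$, so $t_j<t_{j+1}$. If period $t_j$ were a slump period, then
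$$u_{t_j+1}\le(1-\alpha)(\theta_j+\sigma)\le\theta_j-3\sigma=\theta_{j+1}-\sigma,$$
and type $j+1$ would be overshot. So $t_j$ is a boom period.

It also follows a deep slump. This is because $u\ge\alpha$ initially and after every boom period, while $u_{t_j}<\alpha q$. Thus $t_1,\dots,t_{J-1}$ begin distinct false recoveries, again a contradiction. ∎

**Lemma 8.** *The stationary probability of a slump period is $O(\beta^{-2}/\tau)$.*

*Proof.* I first bound the time needed to start a long boom from an arbitrary state. Wait for the deep slump given by Lemma 5, and let $h''$ be a large constant. With probability $1-o(1)$, none of the first $M+h''$ slump periods is immediately followed by a hub action of positive cost, or by the event in Lemma 6.

If the slump ends within $h''$ further periods, a long boom then follows. Otherwise, as in Lemma 6, any given hub plays $(N,N)$ in all but $4W/\alpha$ of these periods. For $h''$ large, it does so consecutively for long enough to reach $y_1=y_2=0$.

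From any state with $y_1=y_2=0$, playing $C$ costs each firm at most 1. So $\lceil1/\alpha\rceil$ plays of $(C,C)$ have probability at least a constant times $e^{-D_0/\beta}$. They make both $x_i$ positive, and Persistence applies.

Hence, from any state, a long boom is completed within $3e^{(R+\kappa)/\beta}$ periods with probability at least a constant times $e^{-D_0/\beta}$. Repeating the attempt, one is completed by date $t^*=e^{(D_0+R+1)/\beta}$, except with probability $O(e^{-R/\beta})$.

Next let $F_t$ be the event that period $t$ is a slump period immediately after a long boom, and more than $M'$ slump periods occur before the next long boom is completed. On $F_t$, if the state at $t$ is not ready, more than $n/4$ hubs of some type are unsettled in period $t$. Apply Lemma 4(ii) to the independent boom chains started at $t-\tau$: this has probability $O(e^{-n\kappa/(4\beta)})$. Together with Lemma 7, we get $\Pr(F_t)=O(e^{-D/\beta})$.

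Run the stationary process. Except with probability $O(t^*e^{-D/\beta})=O(e^{-R/\beta})$, a long boom is completed by $t^*$ and no $F_t$ with $t\le t^*+\tau$ occurs. The $\tau$ periods after $t^*$ then contain at most $M'$ slump periods, since no long boom fits between two of them. Taking expectations and using $e^{-R/\beta}\le1/\tau$ proves the lemma. ∎

### 4.3. The followers

Slumps take up a vanishing share of time, but they recur faster than a follower's cartel breaks down. This gives the main result.

**Proposition 2.** *Let $R>2$ and let $\alpha$ satisfy (1). There is a number $H=O(\alpha^{-7})$, with implied constant depending only on $R$ and $T$, such that for every $L>H$ some economy of $L$ markets has these properties:*

*(i) Spillovers are at most $1+\alpha$. They vanish when all firms in other markets defect, and never fall when such a firm switches to $C$.*

*(ii) If every firm has learning rate $\alpha$, then on any sufficiently fine grid at least $L-H$ markets cooperate in the long run.*

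*Proof.* Take the $H=nJ$ hubs above and $L-H$ followers. Part (i) is immediate. For (ii), fix a follower. Call it *locked* if $y_i\le\eta$ and $x_i\ge R$ for both firms.

First, an armed follower becomes locked within $2e^{(R+\kappa)/\beta}$ periods with probability bounded below, whatever the state of the hubs. To see this, condition on a signal as in Lemma 5, and define intact as in Lemma 7. Let $s$ be the first date at which the intact state has $y_i\le\eta$. Since $\lambda q<\eta$, this date comes by the end of the deep slump.

Before $s$, intact firms strictly prefer $N$. Applying Lemma 4(iii) to each of the boundedly many booms shows that the follower is intact at $s$ with probability $1-o(1)$. Both firms then play $C$ with probability at least $1/4$, even at a tie. With probability $1-o(1)$ they continue for the bounded time needed to become locked.

Now run the stationary process for $\bar t=e^{(R+1/2)/\beta}$ periods. By restarting, the expected number of armed periods before the follower is first locked is $O(e^{(R+\kappa)/\beta})=o(\bar t)$.

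A locked follower stays locked while it plays $(C,C)$, and $N$ costs each firm at least $R-\kappa$. Except for a bounded time after locking and after each slump period, $x_i=R+\lambda$ and $N$ costs at least $R+1$. By Lemma 8, the probability that either firm plays $N$ between locking and date $\bar t$ is at most
$$O\big(\bar t\,e^{-(R+1)/\beta}\big)+O\big((1+\bar t\,\beta^{-2}/\tau)\,e^{-(R-\kappa)/\beta}\big)=o(1).$$
The stationary probability that the follower is armed therefore tends to zero.

Finally, Lemma 8 shows that the last $\tau_0$ periods were all boom periods with stationary probability $1-o(1)$. By Lemma 4(ii), the probability that the follower is unsettled also tends to zero. A market that is neither armed nor unsettled plays $(C,C)$. ∎

In the original units, the two propositions combine as follows.

**Corollary 1.** *Suppose $\pi_{CC}-\pi_{NN}>2(\pi_{NN}-\pi_{CN})$. Call a spillover bound safe if some positive cap on learning rates ensures long-run defection in every economy with that bound, on sufficiently fine grids. The supremum of the safe bounds is exactly $\pi_{NN}-\pi_{CN}$.*

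## 5. Conclusion

Slow learning protects a market against any pattern of spillovers bounded below the sucker's loss, and one slow firm is enough. When the gain from cooperation exceeds twice that loss, the bound cannot be raised. Just above it, a population of equally slow learners can sustain cooperation in an arbitrarily large share of markets, although every firm's incentives are those of the isolated game. Testing a pair of algorithms in one market is then not enough to certify their behavior in an economy.

The example is designed to locate the threshold, and I do not claim that its spillovers are typical. It also concerns the limit of vanishing experimentation: the bound on the time needed to start the relay is exponential in $1/(\alpha\beta)$.

Three questions remain open. I do not know whether a bound exactly equal to the sucker's loss is safe, or whether the threshold is the same when $R\le2$. I also have no nontrivial lower bound on the number of hubs, and the exponent 7 has not been optimized.
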